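# The Limits of Adaptive Memory Replay in Noise-Free Linear TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay requires a choice of memory size, and Liu and Zou (2017) proposed letting the agent adjust this size as it learns. How much can adaptation gain? Can it do harm? We study both questions in their ODE model, for on-policy linear TD learning on stationary data with no noise and no model mismatch. Let the size vary between $N$ and $M$, and let the step size tend to zero. The answers change at a critical discount factor $\gamma_*$, and $1-\gamma_*\sim 1/(2N\ln 2)$ when $M\ge 2N$.

Below $\gamma_*$, every rule converges, and none beats a fixed size by more than a bounded factor, even if it knows the future. For $M\ge2N$ and $N\ge 2/(1-\gamma)$, the best possible factor is $\Theta(\log(M/N)/(1-\gamma))$. Above $\gamma_*$, there are problems where a suitable rule reduces the learning time to the order of its logarithm, which is optimal. There are also problems where a rule diverges although every fixed size converges. This happens to the algorithm of Liu and Zou. With their adjustment interval 20 and discount factor 0.99, and at most 20 examined transitions, it diverges at every step size on a problem with one feature.

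## 1 Introduction

An agent with experience replay keeps its recent transitions in a buffer and trains on random samples from it. Liu and Zou (2017) modelled this process by an ODE and found that the best buffer can be neither the smallest nor the largest. They then introduced adaptive experience replay (aER), which resizes the buffer according to the TD errors of its oldest entries. It improved on static memory in their four experiments.

It is natural to look for better resizing rules, but experiments cannot tell us how much room is left. Nor can they show that resizing is safe. At each moment the agent still samples uniformly from one stretch of its own trajectory, so one might expect the guarantees of on-policy learning to survive.

**Contributions.** We analyze all resizing rules at once, for noise-free, on-policy linear TD learning on stationary data. In the small step size limit, we prove lower bounds on the learning time of every rule, with examples that match them away from a critical discount factor. On either side of that critical value, unbounded speed-ups are possible exactly when divergence is possible. For deterministic cycles and large buffers, we also prove a speed limit at nonvanishing step sizes. Finally, we show that aER can diverge. To leading order, it does so at the smallest discount factor at which any rule with the same minimum size can diverge with small steps.

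**Related works.** Zhang and Sutton (2017) and Fedus et al. (2020) study buffer size experimentally. Di-Castro Shashua et al. (2022) and Lim and Lee (2024) analyze convergence with a buffer of fixed capacity. We know of no earlier bound on the gain from resizing, and no earlier stability threshold for it.

The closest results concern weighted updates. On-policy linear TD converges (Tsitsiklis and Van Roy, 1997), but can diverge if states receive freely chosen weights (Sutton et al., 2016; Chelu et al., 2022). Our weights are not free, because they must come from uniform sampling in a first-in-first-out buffer. Van Hasselt et al. (2019, Proposition 1) show that uniform replay of complete episodes is stable, and remark that this extends to adding transitions one at a time. Theorem 5 shows that the extension needs a further hypothesis when the size varies.

Our examples borrow the idea that an antisymmetric drift can accelerate convergence (Hwang et al., 1993). The Dirichlet form in Eq. (4) appears in Ollivier (2018), and potential arguments along arbitrary TD trajectories go back to Schapire and Warmuth (1996).

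## 2 A Dynamical System Model of Adaptive Memory

The agent evaluates a fixed policy with discount factor $0\le\gamma<1$. Its $i$-th state has a feature vector $\phi_i$ with $|\phi_i|\le1$, and estimated value $\phi_i^\top\theta$. We assume that $r_i=(\phi_i-\gamma\phi_{i+1})^\top\theta^*$ for some $\theta^*$. In a deterministic environment, this just says that there is no model mismatch.

A *problem* is a stationary ergodic sequence $(\phi_i)_{i\in\mathbb Z}$, in any finite dimension, for which the least eigenvalue $\lambda$ of $\mathbb E\phi_0\phi_0^\top$ is positive. Statements about problems hold almost surely. All our examples are *cycles*, in which finitely many states repeat in a fixed order.

Fix integers $1\le N<M$. A *schedule* is an integer sequence with
$$N\le n_t\le M,\qquad n_{t+1}\le n_t+1 .$$
The memory at step $t$ is $\mathcal M_t=\{t-n_t+1,\dots,t\}$. The second condition says that deleted transitions do not return. Every run of every resizing rule produces a schedule, whatever information the rule uses.

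Let $\eta=m\alpha$ be the minibatch size times the step size. With the memory held constant during each step, the ODE of Liu and Zou for the error $e=\theta-\theta^*$ is
$$\frac{de}{ds}=-\frac{\eta}{n_t}\sum_{i\in\mathcal M_t}A_i\,e,\qquad A_i=\phi_i(\phi_i-\gamma\phi_{i+1})^\top,\qquad t-1<s\le t. \tag{1}$$

During its lifetime, transition $i$ receives the total *weight*
$$w_i=\sum_{t:\ i\in\mathcal M_t}\frac1{n_t}.$$
A fixed size gives $w_i=1$ for all $i$. We define the *critical discount factor* $\gamma_*=\gamma_*(N,M)$ by
$$\frac1{\gamma_*}=\sup\frac{\sum_i w_iV_iV_{i+1}}{\sum_i w_iV_i^2}, \tag{2}$$
where the supremum is over schedules and nonzero, finitely supported real sequences $V$.

We also write
$$\rho=\frac{M-N}{N},\qquad L=\sum_{j=N+1}^M\frac1j,\qquad \ell=\min\{L,L^2\}.$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. If $M\ge2N$, then $\ell\asymp\log(M/N)$. If $M<2N$, then $\ell\asymp\rho^2$.

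## 3 Analysis of Adaptive Memory Effects

**Model setup.** We measure learning by the time needed to halve the error, in units $\tau=\eta s$. We use the averaging principle (Sanders et al., 2007): if a bounded matrix function $H(s)$ has time average $\bar H$, then as $\eta\to0$ the solution of $\dot e=-\eta H(s)e$ satisfies $e(\tau/\eta)\to\exp(-\tau\bar H)e(0)$, uniformly for bounded $\tau$ and $e(0)$.

Put $A=\mathbb EA_0$. In this limit all fixed sizes have the same learning time $\tau_{\rm fix}$, given by $\|\exp(-\tau_{\rm fix}A)\|=1/2$. Stationarity and Cauchy–Schwarz give $x^\top Ax\ge(1-\gamma)\lambda|x|^2$, so
$$\tau_{\rm fix}\le\frac{\ln2}{(1-\gamma)\lambda}. \tag{3}$$
The best adaptive learning time is
$$\tau_{\rm ad}=\liminf_{\eta\to0}\ \eta\sup_{|e(0)|=1}\ \inf_{\text{schedules}}\ \inf\{s\ge0:|e(s)|\le1/2\}.$$
Here the schedule may depend on $\theta^*$ and on all future data. Our examples need less, since one schedule serves all initial errors. The *gain of adaptation* $G$ is the least number such that $\tau_{\rm fix}\le G\,\tau_{\rm ad}$ on every problem.

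**Effects on stability.** We first locate $\gamma_*$ and show that it separates convergence from divergence. Proofs are in the Appendix.

**Theorem 1.**

(a) We have $c\min\{\rho^2,1/N\}\le1-\gamma_*\le\min\{\rho^2,1/N\}$. Uniformly over $M\ge2N$,
$$1-\gamma_*=\frac1{2N\ln2}+O(N^{-4/3}).$$

(b) If $\gamma<\gamma_*$, then on each problem, for all sufficiently small $\eta$, the error decays exponentially under every schedule.

(c) If $\gamma>\gamma_*$, there are a cycle with one feature and a periodic schedule under which every nonzero error grows exponentially, for every $\eta>0$. Every fixed size converges on this cycle.

Thus a buffer longer than the horizon $1/(1-\gamma)$ can be resized freely at small step sizes. For a much shorter buffer, the safe range $M-N$ has order $N\sqrt{1-\gamma}$.

**Effects on learning speed.** Our main result bounds what any rule can gain in the stable regime.

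**Theorem 2.** If $\gamma<\gamma_*$, then
$$c\left(1+\frac{\ell}{1-\gamma}\right)\le G\le C\left(1+\frac{\ell}{\gamma_*-\gamma}\right).$$
The left inequality already holds for periodic schedules on cycles with at most two features.

The two sides match when $1-\gamma\ge2(1-\gamma_*)$, and in particular when $N\ge2/(1-\gamma)$. In that case
$$G\asymp\frac{\log(M/N)}{1-\gamma}\quad(M\ge2N),\qquad G\asymp1+\frac{(M-N)^2}{N^2(1-\gamma)}\quad(M<2N).$$
The freedom to double the buffer can therefore be worth a factor of the horizon. Further freedom has only logarithmic value.

**Large discount factor.** Above $\gamma_*$ the gain is unbounded, and the speed-up can be exponential.

**Theorem 3.** For every $\gamma<1$ and every problem,
$$\tau_{\rm ad}\ge\frac16\ln\frac{(1-\gamma)\,\tau_{\rm fix}}{16(1+L)^2}.$$
For fixed $N$, $M$ and $\gamma>\gamma_*$, there is a family of cycles with two features along which $\tau_{\rm fix}\to\infty$ and $\tau_{\rm ad}=O(\log\tau_{\rm fix})$.

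The schedule in this example lets one coordinate of the error grow very large. That coordinate cancels the slowly learned one and is then damped.

**Nonvanishing step size.** The logarithmic speed limit persists when $\eta N$ is large, so that different fixed sizes behave differently.

**Theorem 4.** Let $N\ge5/(1-\gamma)$ and $\eta\le(1-\gamma)\sqrt N/45$. Suppose that on a cycle of length $P$, every initial error can be halved within $T$ steps by some schedule. Then the fixed size $P$, which need not lie in $[N,M]$, halves every initial error within
$$\frac{12(1+L)}{1-\gamma}\,(T+M+P)$$
steps.

## 4 The Adaptive Memory Size Algorithm

**Intuition.** Suppose the buffer grows from $k$ to $2k$ and then drops its older half. The dropped transitions leave together but arrived one by one, so each has more weight than its successor. Each of their successor states is therefore used as a bootstrap target slightly more often than it is corrected. The excess has order $1/k$, and it can outweigh the discounting $1-\gamma$.

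**Algorithm description.** The aER algorithm (Liu and Zou, 2017, Algorithm 2) has an initial capacity $N_0$, an interval $k$ and a number $n_{\rm old}$. Every $k$ steps, if the buffer is full, it sums the absolute TD errors of the $n_{\rm old}$ oldest transitions. If the sum exceeds a stored value, or if the capacity is $k$, it raises the capacity by $k$ and stores the sum. Otherwise it lowers the capacity by $k$, deletes the $k$ oldest transitions and recomputes the stored value. The stored value is always nonnegative.

We take $N_0$ to be a multiple of $k$. We also take $n_{\rm old}\le k$, so that the test is defined at every capacity.

**Performance on a cycle.**

**Theorem 5.** Suppose that either

(i) $k=20$ and $\gamma=0.99$, or

(ii) $(1-\gamma)k\le\frac1{2\ln2}-Ck^{-1/3}$, for a sufficiently large absolute constant $C$.

For every multiple $N_0$ of $k$ and every $n_{\rm old}\le k$, there is a cycle with one feature on which, in model (1), aER diverges exponentially from every nonzero error for every $\eta>0$. Every fixed size converges on this cycle.

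The values in (i) are those used by Liu and Zou for MountainCar and Acrobot. By Theorem 1, the constant $1/(2\ln2)$ in (ii) cannot be increased for any rule with bounded sizes of at least $k$.

**Additional considerations.** In case (ii) with $n_{\rm old}\le k/2$, the original randomized algorithm also diverges almost surely, for every minibatch size and all small $\alpha$. This is proved in Appendix E.

## 5 Discussion

Resizing a buffer reweights its transitions, and at small step sizes these weights account for both the benefit and the risk. In our setting, a minimum size of $2/(1-\gamma)$ removes the risk and still permits a speed-up of the order of the horizon.

Several questions remain. We have not determined $G$ at $\gamma_*$, and the bounds in Theorem 2 separate just below it. Our fast schedules are designed with knowledge of the problem, and we do not know whether a rule that sees only TD errors can match them. The theorems do not cover noisy rewards, changing policies, or nonstationary data such as the LineSearch game of Liu and Zou.

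## Appendix A. The critical discount factor

Write $\mu=1-\gamma$. For finitely supported sequences, define
$$(DV)_i=V_i-\gamma V_{i+1},\qquad B_w(U,V)=\sum_i w_iU_i(DV)_i,$$
$$F_w(V)=B_w(V,V),\qquad\|V\|_w^2=\sum_i w_iV_i^2.$$
We omit the subscript when $w\equiv1$. Expanding squares gives
$$F(V)=\tfrac12\left[(1-\gamma^2)\|V\|^2+\|DV\|^2\right]=\mu\|V\|^2+\tfrac\gamma2\sum_i(V_{i+1}-V_i)^2. \tag{4}$$
By (2), $F_w(V)\ge(1-\gamma/\gamma_*)\|V\|_w^2$. If $\gamma>\gamma_*$, then $F_w(V)<0$ for some schedule and some $V$.

### A.1 Bounds on the weights

Let $\sigma_N=\sum_{j=1}^N1/(N+j)$. Then $1/2\le\sigma_N<\ln2$ and $\sigma_N=\ln2-O(1/N)$.

**Lemma 6.** Every schedule satisfies
$$\frac NM\le w_i\le1+L,\qquad|w_i-1|\le\rho,\qquad w_i\le\Big(1+\frac1{N\sigma_N}\Big)w_{i+1}.$$

*Proof.* Give transition $i$ age $j=t-i+1$ at step $t$. It is present at ages $1,\dots,N$, so $w_i\ge N/M$. If it is present at age $j$, then $j\le M$ and $n_t\ge\max\{N,j\}$, so $w_i\le1+L$. The second claim follows from $L\le\rho$ and $1-N/M\le\rho$.

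Every memory that contains $i$, except $\mathcal M_i$, also contains $i+1$. Hence $w_i\le w_{i+1}+1/n_i$. The third claim follows from
$$w_{i+1}\ge\sum_{j=1}^N\frac1{n_i+j}\ge\frac{N\sigma_N}{n_i}.\qquad\square$$

### A.2 Proof of Theorem 1(a)

**Upper bounds on $1-\gamma_*$.** Cauchy–Schwarz and Lemma 6 give $1/\gamma_*\le\sqrt{1+1/(N\sigma_N)}$. Thus $\gamma_*\ge1/\sqrt3$ and
$$1-\gamma_*\le\frac1{2N\sigma_N}\le\frac1N. \tag{5}$$
If $\rho<1$, take $\gamma=\sqrt{1-\rho^2}$. By (4), $F_w(V)\ge F(V)-\rho\|V\|\|DV\|\ge0$. Hence $\gamma_*\ge1-\rho^2$, which is trivial for $\rho\ge1$.

**Shrink once.** Let $j=\min\{M-N,\lfloor\sqrt N\rfloor\}$ and $a=j/(4N)$. Take $n_t=N+j$ for $t<N$, and $n_t=N$ afterwards. Then
$$1-w_i=\frac{j+i}{N+j}\quad(-j\le i\le0),\qquad1-w_i=\frac{j(N-i)}{N(N+j)}\quad(0\le i\le N),$$
and $w_i=1$ elsewhere. In particular, $1-w_i\ge a$ for $0\le i\le N/2$.

Put $p=\lceil N/(2j)\rceil$ and $h=\lceil128/a\rceil$, so that $1/8\le pa\le3/8$. Let $V$ rise linearly from 0 to 1 in $h$ steps ending at index $-j$, and stay at 1 until index 0. Let it then fall by $a$ in each of $p$ steps, and finally fall linearly to 0 in $h$ steps. We get
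$$\begin{aligned}\sum_iw_iV_i(V_{i+1}-V_i)&=\sum_i(1-w_i)V_i(V_i-V_{i+1})-\tfrac12\sum_i(V_{i+1}-V_i)^2\\&\ge\tfrac58pa^2-\tfrac12pa^2-\frac1h\ \ge\ \frac a{128}.\end{aligned}$$
Since $j^2\le N$, we also have $\|V\|_w^2\le2h+j+p\le C/a$. Therefore $1/\gamma_*-1\ge ca^2\ge c\min\{\rho^2,1/N\}$. Multiplying by $\gamma_*\ge1/\sqrt3$ gives the lower bound.

**Double, then halve.** Let $M\ge2N$. Take $n_t=t$ for $N<t\le2N$, and $n_t=N$ otherwise. Then
$$w_i=\sigma_N+\frac{N+1-i}N\qquad(1\le i\le N). \tag{6}$$
Let $h=\lceil N^{2/3}\rceil$. Set $V_{N+1-r}=\sin\frac{\pi r}{h+1}$ for $1\le r\le h$, and $V=0$ elsewhere. This sequence satisfies $\sum V_iV_{i+1}=\cos\frac\pi{h+1}\,\|V\|^2$. As functions of $r=N+1-i$, the terms $V_i^2$ and $V_iV_{i+1}$ are symmetric about $(h+1)/2$ and $(h+2)/2$ respectively. The ratio in (2) is therefore
$$\Big(1+\frac1{2N\sigma_N+h+1}\Big)\cos\frac\pi{h+1}=1+\frac1{2N\ln2}+O(N^{-4/3}). \tag{7}$$
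Together with (5), this proves (a). $\square$

### A.3 Proof of Theorem 1(b)

We first describe the dynamics over a block of steps.

**Lemma 7.** Let $t$ and $K\ge1$ be integers with $\eta K^2\le1$, and put $\Delta e=e(t+K)-e(t)$. Given a vector $x$, let $X_i=\phi_i^\top x$ and $V_i=\phi_i^\top e(t)$ for $t<i\le t+K$, and let both be zero elsewhere. Then
$$x^\top\Delta e=-\eta B_w(X,V)+O(\eta)|x||e(t)|,\qquad|\Delta e|^2=O(\eta)|e(t)|^2,$$
with constants depending only on $M$.

*Proof.* Since $\|A_i\|\le2$, the error moves by $O(\eta K)|e(t)|$ during the block. This gives the second claim. It also shows that replacing $e(s)$ by $e(t)$ on the right of (1) changes $\Delta e$ by $O(\eta^2K^2)|e(t)|=O(\eta)|e(t)|$.

Now exchange the sums over steps and transitions. Except for $O(M)$ indices near the ends, $A_i$ has coefficient $w_i$ inside the block and 0 outside it. The exceptional indices and the truncation of $V$ contribute $O(\eta)|x||e(t)|$. $\square$

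Let $\lambda_t$ be the least eigenvalue of $\sum_{i=t+1}^{t+K}\phi_i\phi_i^\top$, and let $b=(1-\gamma/\gamma_*)N/M>0$. For a nonzero error, Lemmas 6 and 7 give
$$\ln|e(t+K)|^2-\ln|e(t)|^2\le\eta\,(C_M-2b\lambda_t),$$
where $C_M$ depends only on $M$. By ergodicity, $\mathbb E\lambda_0/K\to\lambda$ as $K\to\infty$. Fix $K$ with $2b\,\mathbb E\lambda_0>C_M$, and take $\eta\le K^{-2}$.

Sum over $0\le t<T$. The left side is $K\ln|e(T)|^2+O(1)$, because $\ln|e|$ has bounded derivative. By the ergodic theorem, the right side divided by $T$ has a negative limit. $\square$

### A.4 Building cycles, and proof of Theorem 1(c)

Call a finite list of feature vectors an *episode*. We build a cycle from several episodes by following each with $3M$ states of feature zero. These states have $A_i=0$.

The weights of an episode depend only on the sizes from its first step until $M$ steps after its last. Any size can be reached from any other within $M$ steps. Hence one periodic schedule can give each episode, independently, the weights that it would have under any chosen schedule.

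The time average of the matrix in (1) is then $P^{-1}\sum_{i=1}^Pw_iA_i$, where $P$ is the period. The factor $P^{-1}$, and a common rescaling of the features to norm at most 1, only change the unit of time. We omit both.

For (c), choose $w$ and $Z$ with $F_w(Z)<0$, and use the scalar episode $\phi_i=Z_i$. Each period multiplies the error by $\exp(-\eta F_w(Z))>1$. With a fixed size, the multiplier is $\exp(-\eta F(Z))<1$. $\square$

## Appendix B. Learning speed below the critical discount factor

This appendix proves Theorem 2. Put $\Lambda=\mu/(\gamma_*-\gamma)\ge1$.

### B.1 The speed limit

**Lemma 8.** If $\gamma<\gamma_*$, then $\mu\|V\|_w^2+\|DV\|_w^2\le C\Lambda F_w(V)$.

*Proof.* Since $F_w(V)\ge(\gamma_*-\gamma)\|V\|_w^2$, the first term is at most $\Lambda F_w(V)$. It remains to show that $\|DV\|_w^2\le C(F_w(V)+\mu\|V\|_w^2)$. Theorem 1(a) gives $\mu\ge c\min\{\rho^2,1/N\}$.

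If $\rho^2\ge1/N$, the claim follows from
$$\|DV\|_w^2=2F_w(V)+\sum_i(\gamma^2w_{i-1}-w_i)V_i^2\le2F_w(V)+\frac2N\|V\|_w^2.$$
If $\rho^2<1/N$, all weights lie in $[1/2,2]$, and the claim follows from
$$\tfrac12\|DV\|^2\le F(V)\le F_w(V)+\rho\|V\|\|DV\|\le F_w(V)+\rho^2\|V\|^2+\tfrac14\|DV\|^2.\qquad\square$$

We apply Lemma 7 with $K=\lfloor\eta^{-1/2}\rfloor$. For $s\le\tau/\eta$ and $|e(0)|=1$, we have $|e(s)|\le\exp(2\tau)$, and there are $O(\eta^{-1/2})$ blocks. The accumulated remainders and the motion within a block are therefore $o(1)$, uniformly over schedules.

**Wide range: $M\ge2N$.** Start from a unit eigenvector $u$ of $\mathbb E\phi_0\phi_0^\top$ with eigenvalue $\lambda$. On each block, let $U_i=\phi_i^\top u$. Up to $O(\eta)$, the block increases $|e-u|^2$ by
$$2\eta\,[B_w(U,V)-F_w(V)]\le2\eta\,[\|U\|_w\|DV\|_w-F_w(V)]\le C\eta\Lambda(1+L)\|U\|^2,$$
by Lemmas 8 and 6. Summing and using the ergodic theorem, we obtain
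$$|e(s)-u|^2\le C\Lambda(1+L)\lambda\tau+o(1)\qquad(s\le\tau/\eta).$$
Halving the error requires $|e-u|\ge1/2$. Hence $\tau_{\rm ad}\ge c/(\Lambda(1+L)\lambda)$, and (3) gives $G\le C(1+L)/(\gamma_*-\gamma)$. Here $L\ge1/2$, so $1+L\le6\ell$.

**Narrow range: $M<2N$.** Now $\rho/2\le L\le\rho<1$, and all weights lie in $[1/2,2]$. Let $f$ solve (1) with the fixed size $N$ and $f(0)=e(0)$. On the block starting at $t$, let $U_i=\phi_i^\top f(t)$. Up to $O(\eta)$, the block changes $|f|^2$ by $-2\eta F(U)$, and changes $|e-f|^2$ by
$$2\eta\,[B_w(U,V)+B(V,U)-F_w(V)-F(U)]. \tag{8}$$
Cauchy–Schwarz for the positive form $F$, followed by (4), gives
$$B_w(U,V)+B(V,U)\le2\sqrt{F(U)F(V)}+\rho\|U\|\|DV\|\le2\Big(1+\frac\rho{\sqrt\mu}\Big)\sqrt{F(U)F(V)}.$$
By (4) and Lemma 8, $F(V)\le C\Lambda F_w(V)$. The bracket in (8) is thus at most $gF(U)$, where $g=C\Lambda(1+\rho^2/\mu)\ge1$. Summing over blocks yields
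$$|e-f|^2\le g\,(1-|f|^2)+o(1).$$

Let $j=\lceil32g\rceil$ and $\tau=\tau_{\rm fix}/j$. Submultiplicativity gives $\|\exp(-\tau A)\|\ge2^{-1/j}$. Choose a unit vector $e(0)$ attaining this norm. The norm decreases along the averaged flow, so $|f(s)|^2\ge1-2/j-o(1)$ for all $s\le\tau/\eta$. On this interval $|e-f|\le1/4+o(1)$, and so $|e|>1/2$ for small $\eta$. Therefore
$$G\le j\le C\,\frac{\mu+\rho^2}{\gamma_*-\gamma}\le C\Big(1+\frac{2\rho^2}{\gamma_*-\gamma}\Big),$$
where we used $1-\gamma_*\le\rho^2$. Since $\rho^2\le4\ell$, the upper bound is proved.

### B.2 Examples that attain the limit

We will use matrices of the form
$$H=\begin{pmatrix}\varepsilon^2a&\varepsilon b\\\varepsilon b'&d\end{pmatrix},\qquad d\ne0,\quad\varepsilon\to0. \tag{9}$$
The slow eigenvalue is $\varepsilon^2(a-bb'/d)+O(\varepsilon^4)$, and the fast one is $d+O(\varepsilon^2)$. Up to $O(\varepsilon^3)$, the eigenvectors are as follows.

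| | right | left |
|---|---|---|
| slow | $(1,\ -\varepsilon b'/d)$ | $(1,\ -\varepsilon b/d)$ |
| fast | $(\varepsilon b/d,\ 1)$ | $(\varepsilon b'/d,\ 1)$ |

They tend to the coordinate axes. So if $d>0$ and $a>bb'/d$, the halving time of $\exp(-\tau H)$ is asymptotic to $\ln2$ divided by the slow eigenvalue.

**One transition.** The schedule $n_t=\min\{M,\max\{N,t\}\}$ gives $w_1=1+L$. An episode consisting of one scalar feature therefore shows that $G\ge1+L$.

This proves the lower bound when $\mu\ge\mu_0$, for any absolute constant $\mu_0>0$. It also suffices when $\rho^2\le1/N$, because then $\mu>1-\gamma_*\ge c\rho^2\ge c\ell$. In the remaining case, $c/N\le\mu<\mu_0$. Put $q=\lfloor\mu^{-1/2}\rfloor$, and choose $\mu_0\le1/4$ small enough to ensure that $p=4q\le N/2$.

**Equal weights on an episode.** Take $n_t=M$ for $t\le p$, and $n_t=\min\{M,\max\{N,t\}\}$ afterwards. Each transition $i=1,\dots,p$ has the same weight
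$$W=\frac{p-i+1}M+\frac{N-p}N+L+\frac{i-1}M=1+L-\frac pN\cdot\frac{M-N}M\ge1+\frac L2 .$$

**Two opposite loops.** Let $(U_i,Z_i)$ traverse the square
$$(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)$$
in $q$ equal steps per side. Then
$$\sum U_iZ_i=q,\qquad\sum U_i(Z_{i+1}-Z_i)=1,\qquad\sum Z_i(U_{i+1}-U_i)=-1.$$
Hence $B(U,Z)=\mu q-\gamma$ and $B(Z,U)=\mu q+\gamma$. By (4), $F(U)$ and $F(Z)$ have a common value $\beta\le3q\mu+1/q\le5\sqrt\mu$.

Use two episodes, with features $(\varepsilon U_i,Z_i)$ and $(\varepsilon U_i,-Z_i)$. For a fixed size their off-diagonal terms cancel, and the averaged matrix is $\operatorname{diag}(2\varepsilon^2\beta,2\beta)$. Giving them weights $W$ and 1 produces instead
$$\begin{pmatrix}\varepsilon^2(W+1)\beta&\varepsilon(W-1)(\mu q-\gamma)\\\varepsilon(W-1)(\mu q+\gamma)&(W+1)\beta\end{pmatrix}.$$
Compare the slow eigenvalues and let $\varepsilon\to0$. Since $\gamma^2-\mu^2q^2\ge\gamma^2-\mu\ge1/4$, we obtain
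$$G\ge\frac{(W-1)^2}{2(W+1)}\cdot\frac{\gamma^2-\mu^2q^2}{\beta^2}\ge\frac\ell{20}\cdot\frac1{100\mu}.$$
Together with $G\ge1$, this completes the proof. $\square$

## Appendix C. Learning speed above the critical discount factor

This appendix proves Theorem 3.

**Lower bound.** Start from the eigenvector $u$ of Appendix B.1. For $s\le\tau/\eta$,
$$\Big|\frac d{ds}u^\top e\Big|\le\frac{2\eta\exp(2\tau)}{n_t}\sum_{i\in\mathcal M_t}|\phi_i^\top u|.$$
By Lemma 6 and the ergodic theorem, $u^\top e$ changes by at most $2\tau\exp(2\tau)(1+L)\sqrt\lambda+o(1)$. Halving the error requires a change of at least $1/2$. Thus $4\exp(3\tau_{\rm ad})(1+L)\sqrt\lambda\ge1$, and (3) gives the claim.

**Construction.** The first episode has the two features $(\varepsilon,\gamma/2)$ and $(0,1)$, and always receives weight 1. Let $Y=(\gamma/2,1)$ be its sequence of second coordinates. The second episode has features $(0,Z_i)$, where $F_w(Z)<0$. Scale $Z$ so that
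$$d_1=F(Y)+F_w(Z)<0<d_0=F(Y)+F(Z).$$
The fixed size $N$, and the periodic schedule that gives the second episode weights $w$, have averaged matrices $H_0$ and $H_1$ respectively, where
$$H_j=\begin{pmatrix}\varepsilon^2&-\varepsilon\gamma/2\\\varepsilon\gamma/2&d_j\end{pmatrix}.$$
By (9), $\tau_{\rm fix}$ has order $\varepsilon^{-2}$.

Let $\Pi_j$ be the spectral projection of $H_j$ for its slow eigenvalue. Multiplying the eigenvectors in the table gives
$$\Pi_0(I-\Pi_1)\Pi_0=\big(-\kappa\varepsilon^2+O(\varepsilon^4)\big)\Pi_0,\qquad\kappa=\frac{\gamma^2}4\Big(\frac1{d_0}-\frac1{d_1}\Big)^2>0. \tag{10}$$
Define $\tau_0$ and $\tau_1$ by $\exp(-d_0\tau_0)=\varepsilon^3$ and $\exp(-d_1\tau_1)=1/(\kappa\varepsilon^2)$. Both are $O(\log(1/\varepsilon))$, so $\varepsilon^2\tau_j\to0$. With scalar $o(1)$ terms,
$$\exp(-\tau_0H_0)=(1+o(1))\Pi_0+O(\varepsilon^3),$$
$$\exp(-\tau_1H_1)=(1+o(1))\Pi_1+\frac{1+o(1)}{\kappa\varepsilon^2}(I-\Pi_1).$$
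It follows from (10) that
$$\exp(-\tau_0H_0)\exp(-\tau_1H_1)\exp(-\tau_0H_0)=(1+o(1))\Pi_0-(1+o(1))\Pi_0+O(\varepsilon)\to0.$$

Fix a small $\varepsilon$. Run the fixed size for time $\tau_0/\eta$, the periodic schedule for time $\tau_1/\eta$, and the fixed size again for time $\tau_0/\eta$. Each switch takes at most $M$ steps, which has no effect as $\eta\to0$. By averaging, this schedule halves every initial error. Hence $\tau_{\rm ad}\le2\tau_0+\tau_1=O(\log\tau_{\rm fix})$. $\square$

## Appendix D. Nonvanishing step size

This appendix proves Theorem 4. Let $J=\lceil4/\mu\rceil$. The assumptions give $J\le N$ and $\eta J\le\sqrt N/9$.

Start again from $u$, under a schedule that halves this error within $T$ steps. Let $S\le T$ be the first time at which $|e-u|=1/2$. Write $U_i=\phi_i^\top u$, $V_i(s)=\phi_i^\top e(s)$ and $\delta_i=V_i-\gamma V_{i+1}$. Let $\langle\cdot\rangle$ denote the average over $\mathcal M_t$, where $t=\lceil s\rceil$.

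We have $2V_i\delta_i=\delta_i^2+V_i^2-\gamma^2V_{i+1}^2$ and $2U_i\delta_i\le2U_i^2+\delta_i^2/2$. Therefore
$$\frac1\eta\frac d{ds}|e-u|^2\le2\langle U^2\rangle-\tfrac12\langle\delta^2\rangle-\mu\langle V^2\rangle+\frac{V_{t+1}(s)^2}{n_t}. \tag{11}$$

We charge the last term to the next $J$ steps. For $1\le j\le J$, transition $t+1$ has age $j$ in $\mathcal M_{t+j}$, and $n_{t+j}\le2n_t$. Also $|\dot e|^2\le\eta^2\langle\delta^2\rangle$. Hence
$$\frac{V_{t+1}(s)^2}{n_t}\le\frac{4V_{t+1}(s+j)^2}{n_{t+j}}+\frac{2J\eta^2}N\int_s^{s+J}\langle\delta^2\rangle .$$
Average over $j$ and integrate over $0\le s\le S-J$, if that interval is nonempty. Different values of $j$ correspond to different ages, so the result is at most
$$\frac4J\int_0^S\langle V^2\rangle+\frac{2J^2\eta^2}N\int_0^S\langle\delta^2\rangle.$$
The negative terms in (11) absorb this quantity.

On the remaining interval, of length at most $J$, we use $|e|\le3/2$. The last term in (11) then adds at most $9\eta J/(4N)\le1/8$ to $|e-u|^2$. Up to time $S$, at most $T+M$ consecutive transitions are replayed, and $U_i^2$ sums to $P\lambda$ over a period. Thus
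$$\frac14\le\frac18+2\eta(1+L)\lambda\,(T+M+P).$$
With the fixed size $P$, equation (1) is exactly $\dot e=-\eta Ae$. By (3), its halving time is at most $\ln2/(\eta\mu\lambda)$. The theorem follows because $16\ln2<12$. $\square$

## Appendix E. Divergence of aER

This appendix proves Theorem 5.

**The episode.** Let $w$ be the weights (6) with $N=k$. We need a sequence $V$ supported on $\{1,\dots,k\}$ with $F_w(V)<0$. In case (ii), the sine sequence has this property by (7). In case (i), take
$$V=(10,20,31,41,51,61,70,78,86,92,96,99,99,97,91,83,72,57,39,18).$$
The integers $b_i=V_i(100V_i-99V_{i+1})$ satisfy $\sum b_i=220268$ and $\sum ib_i=7684908$. Since $20\sigma_{20}+21<20\ln2+21<34.87$,
$$2000\,F_w(V)=\sum_i(20\sigma_{20}+21-i)\,b_i<34.87\cdot220268-7684908<0.$$
In both cases, rescale so that $|V_i|\le1$.

**The run of the algorithm.** Take all rewards to be zero, so that $\theta^*=0$. If all features were zero, aER would shrink whenever its capacity exceeded $k$. It would eventually alternate between $k$ and $2k$. Let $t_0$ be a step at which it would shrink to $k$.

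Choose a period $P\ge t_0+4k$ divisible by $2k$. Put $\phi_{t_0+i}=V_i$ for $1\le i\le k$, and let all other features in the period be zero. Through step $t_0$, every examined TD error is zero, so aER does shrink to $k$ at $t_0$.

At step $t_0+k$, the buffer holds exactly the episode. The algorithm must enlarge, and it stores $|e(t_0+k)|\sum_{i=1}^{n_{\rm old}}|(DV)_i|$. The whole episode stays in memory for the next $k$ steps. During these steps $\dot e=-\eta F(V)e/n_t$, so $|e|$ decreases. At step $t_0+2k$, the same transitions are examined and their sum has not increased. The algorithm therefore shrinks and deletes the episode.

The episode has received exactly the weights (6). All further examined errors through step $t_0+P$ vanish, and $2k$ divides $P$, so the pattern repeats. Every period multiplies the error by $\exp(-\eta F_w(V))>1$. For a fixed size, once the buffer is full, the multiplier is $\exp(-\eta F(V))<1$. $\square$

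**Random sampling.** In case (ii), a large constant $C$ forces $\lceil k^{2/3}\rceil<k/2$. If $n_{\rm old}\le k/2$, every examined TD error is then identically zero, so the schedule does not depend on the samples. Sampling transition $t_0+i$ multiplies the error by $1-\alpha V_i(DV)_i$. For small $\alpha$, the logarithms of the multipliers of successive periods are bounded, independent and identically distributed. Their mean is $-m\alpha F_w(V)+O_k(m\alpha^2)>0$. The strong law of large numbers gives almost sure exponential divergence.
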